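\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bay}{\mathscr{B}}
\newcommand{\ot}{\mathscr{T}}
\newcommand{\mut}{\mathscr{M}}
\newcommand{\err}{\mathcal{E}_N}
\newcommand{\cost}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wc}{\xrightarrow{\mathrm{w}}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ess}{\mathrm{ESS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
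\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Sequential Ensemble Transform in Function Space:\\ a Sharp Consistency Criterion\\ and Dimension-Free Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sequential Ensemble Transform (SET) samples a Bayesian posterior by solving a sequence of discrete optimal transport problems. Myers, Thiery, Wang and Bui-Thanh proved its consistency in finite dimension, for bounded supports and regular transport maps. We prove consistency on any separable Hilbert space, under a first-moment condition, as soon as the limiting optimal couplings are induced by maps. This criterion is sharp: for the quadratic cost, compact support and a Lipschitz potential, a transport step is consistent if and only if it holds. For a Gaussian prior and a bounded Lipschitz log-likelihood, we also prove that the Wasserstein error of the adaptive algorithm is within a dimension-free factor of the error of exact independent sampling from the posterior. For polynomially decaying prior eigenvalues, this gives the exact convergence rate in function space.
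\end{abstract}

\section{Introduction}

In many Bayesian inverse problems the unknown is a function, the prior is Gaussian, and each evaluation of the likelihood requires solving a partial differential equation \cite{Stuart}. A guarantee for a sampling algorithm is most useful in this setting when it allows unbounded priors and survives refinement of the mesh.

Sequential Monte Carlo (SMC) samplers \cite{DDJ} move a population of particles from the prior to the posterior by re-weighting, resampling and mutation. Mesh-independent error bounds are available for them \cite{BJMS}. Reich \cite{Reich} proposed to replace resampling by the barycentric projection of a discrete optimal coupling. Combining this transform with tempering and mutation gives the Sequential Ensemble Transform (SET) of Myers, Thiery, Wang and Bui-Thanh \cite{MTWB}; a closely related scheme was tested in \cite{RDI}. The main theorem of \cite[Theorem 8]{MTWB} states that SET is consistent in $\R^d$ under three hypotheses on the interpolating distributions: their supports are bounded, consecutive ones are linked by a unique optimal map, and this map is regular. It gives no rate. It covers neither the Gaussian priors nor the adaptive schemes used in the experiments of that article.

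The closest later result that we know is due to Corenflos, Thornton, Deligiannidis and Doucet \cite{CTDD}. They obtain quantitative bounds on a compact subset of $\R^d$, assuming that the optimal maps are Lipschitz. Their one-step estimate takes a square root of the incoming error, so the exponent deteriorates at each step. For bi-Lipschitz maps, a linear stability estimate for a single transport problem is proved in \cite{BM}, following \cite{MBNW}. Frungillo \cite{Fru} studies the convergence of barycentric projections of a single discretized problem on a compact space. The recent analyses \cite{JBHM,LML,BDJ} concern other transport-based algorithms.

This article strengthens the theorem of \cite{MTWB} in three ways.
\begin{enumerate}
\item \emph{Consistency} (Theorems \ref{thm.set} and \ref{thm.adaptive}). Bounded support, finite dimension and regularity of the maps are all unnecessary. In $\R^d$ it suffices that the initial distribution has a density, whatever its tails. Potentials and kernels need only be continuous almost everywhere, and temperatures and kernels may be chosen adaptively.
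\item \emph{Sharpness} (Theorem \ref{thm.necessary}). The remaining hypothesis, that the optimal coupling is induced by a map, is necessary for the transport step to be consistent.
\item \emph{A dimension-free bound} (Theorem \ref{thm.rate}). For a Gaussian prior and a bounded Lipschitz log-likelihood, SET is as accurate in Wasserstein distance as exact sampling, up to a factor that depends on neither the dimension nor the number of particles. Nothing is assumed about the transport maps or about the mixing of the Metropolis kernels.
\end{enumerate}

Section \ref{sec.problem} fixes the setting and Section \ref{sec.particle} treats re-weighting and mutation. Section \ref{sec.ot} analyses one transport step, and Section \ref{sec.set} the whole algorithm. Section \ref{sec.example} computes the exact rate for a class of priors on function space, and Section \ref{sec.conclusions} lists what remains open.

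\subsection*{Notations and conventions}
The state space $\cX$ is a separable real Hilbert space, of finite or infinite dimension. We write $\mu(\varphi)=\int\varphi\,d\mu$, and denote weak convergence by $\wc$, the push-forward by $T_\#\mu$, and the Wasserstein distances by $W_p$. An \emph{ensemble} is a distribution $N^{-1}\sum_{i=1}^N\delta(u_i)$. A sequence $\mu^N$ is \emph{uniformly integrable} if
$\lim_{t\to\infty}\limsup_N\mu^N(\|u\|\one_{\|u\|>t})=0$.
For distributions with finite first moments, weak convergence together with uniform integrability is equivalent to convergence in $W_1$ \cite[Theorem 6.9]{Villani}. Finally, $z_\pm=\max(\pm z,0)$.

\section{Problem Statement}\label{sec.problem}

A \emph{potential} is a Borel function $\Psi:\cX\to(0,\infty)$. It defines the Bayes operator $\bay_\Psi(\mu)=\Psi\mu/\mu(\Psi)$. Given $\mu_0$ and potentials $\Psi_1,\dots,\Psi_K$, we want ensembles that approximate
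\[
\mu_k=\bay_{\Psi_k}(\mu_{k-1}),\qquad 1\le k\le K.
\]
In an inverse problem, $\mu_0$ is the prior and $V$ is the log-likelihood, for instance $V(u)=-\frac12|\mathbf d-\mathcal G(u)|^2$ for data $\mathbf d$ and a forward map $\mathcal G$. The tempered distributions
\[
\pi_\tau=\bay_{\exp(\tau V)}(\mu_0),\qquad 0\le\tau\le1,
\]
join the prior to the posterior $\mu_\post=\pi_1$. Our benchmark is the error of exact sampling,
\[
\err(\pi)^2=\E\,W_2^2\Big(\frac1N\sum_{l=1}^N\delta(Z_l),\pi\Big),\qquad Z_l\ \text{i.i.d.\ with law }\pi .
\]
Coupling the samples one by one shows that
\begin{equation}\label{eq.err}
\err(\pi)\le\err(\pi')+2W_2(\pi,\pi'),\qquad \err(T_\#\pi)\le\mathrm{Lip}(T)\,\err(\pi).
\end{equation}

\section{Particle Methods}\label{sec.particle}

\subsection{Re-weighting}
Borel functions $f_N$ \emph{converge continuously $\mu$-a.e.}\ to $f$ if, for $\mu$-almost every $u$, we have $f_N(u_N)\to f(u)$ whenever $u_N\to u$. If in addition the $f_N$ are uniformly bounded and $\mu^N\wc\mu$, then Skorokhod's representation and dominated convergence give
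\begin{equation}\label{eq.cmt}
\mu^N(f_N)\to\mu(f).
\end{equation}

\begin{lemma}\label{lem.weight}
Let $\mu^N\wc\mu$, and let uniformly bounded potentials $\Psi^N$ converge continuously $\mu$-a.e.\ to a potential $\Psi$. Then $\bay_{\Psi^N}(\mu^N)\wc\bay_\Psi(\mu)$. If $\mu^N$ is uniformly integrable, so is $\bay_{\Psi^N}(\mu^N)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq.cmt} to $\Psi^N$ and to $\Psi^N\varphi$, with $\varphi$ bounded and continuous. Since $\mu(\Psi)>0$, the densities of $\bay_{\Psi^N}(\mu^N)$ with respect to $\mu^N$ are uniformly bounded for large $N$.
\end{proof}

\subsection{Mutation}
The mutation operator of a Markov kernel $M$ replaces each particle $u_i$ by an independent draw $v_i\sim M(u_i,\cdot)$. To control first moments we use the growth condition
\begin{equation}\label{eq.growth}
\sup_{u}\int\big(\|v\|-A\|u\|\big)_+^4\,M(u,dv)\le A\qquad\text{for some }A<\infty .
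\end{equation}

\begin{lemma}\label{lem.mut}
For each $N$, let the ensemble $\mu^N$ and the kernel $M^N$ be measurable with respect to a $\sigma$-algebra $\mathcal F_N$. Let $\widehat\mu^N$ be obtained by mutating $\mu^N$ with $M^N$, conditionally on $\mathcal F_N$. Outside a single null set, the following holds along every subsequence.
\begin{enumerate}
\item If $\mu^NM^N\wc\pi$, then $\widehat\mu^N\wc\pi$.
\item If the $M^N$ satisfy \eqref{eq.growth} with a common $A$, and $\mu^N$ is uniformly integrable, then so is $\widehat\mu^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the fourth-moment argument of \cite[Lemma 3]{MTWB}. An average of $N$ conditionally independent, conditionally centred variables with bounded fourth moments has fourth moment $O(N^{-2})$, so it tends to zero almost surely. Hence $\widehat\mu^N(\varphi)-\mu^NM^N(\varphi)\to0$ almost surely, for all $\varphi$ in a countable convergence-determining family of bounded continuous functions. Such a family exists on any separable metric space, and the first claim follows.

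Set $\zeta_i=(\|v_i\|-A\|u_i\|)_+$. The same argument gives $\limsup_N N^{-1}\sum_i\zeta_i\one_{\zeta_i>t}\le At^{-3}$ almost surely, for every integer $t\ge1$. The second claim follows from
$\|v_i\|\one_{\|v_i\|>2t}\le2A\|u_i\|\one_{A\|u_i\|>t}+2\zeta_i\one_{\zeta_i>t}$.
\end{proof}

Mutated particles are not identically distributed. The next lemma, a comparison in the spirit of Poissonization, shows that this costs at most a factor three.

\begin{lemma}\label{lem.sample}
Let $v_i\sim p_i$, $1\le i\le N$, be independent with finite second moments. Set $\widehat p=N^{-1}\sum_i\delta(v_i)$ and $\bar p=N^{-1}\sum_ip_i$. Then $\big(\E W_2^2(\widehat p,\bar p)\big)^{1/2}\le3\,\err(\bar p)$.
\end{lemma}
\begin{proof}
Draw independent uniform indices $I_1,\dots,I_N$. Set $Z_l=v_{I_l}$ if the value $I_l$ appears for the first time, and otherwise let $Z_l$ be a fresh draw from $p_{I_l}$. The $Z_l$ are i.i.d.\ with law $\bar p$. Each index appears once on average, and appears at least once with probability $q\ge1-e^{-1}$. Given the $v_i$, the empirical measure of the $Z_l$ therefore has mean $p'=q\widehat p+(1-q)\bar p$. Convexity of $W_2^2(\cdot,\bar p)$ gives $\E W_2^2(p',\bar p)\le\err(\bar p)^2$. It also gives
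\[
W_2(\widehat p,\bar p)\le W_2(\widehat p,p')+W_2(p',\bar p)\le\sqrt{1-q}\;W_2(\widehat p,\bar p)+W_2(p',\bar p).
\]
Since $1-e^{-1/2}>1/3$, the claim follows.
\end{proof}

\section{Optimal Transport}\label{sec.ot}

\subsection{Approximation of the Bayes operator}
Fix a continuous cost $\cost:\cX\times\cX\to[0,\infty)$. The \emph{quadratic cost} is $\|u-v\|^2$. Given an ensemble $\mu^N=N^{-1}\sum_i\delta(u_i)$, write $\bay_\Psi(\mu^N)=\sum_j\beta_j\delta(u_j)$ with $\beta_j\propto\Psi(u_j)$. Let $C$ minimize $\sum_{i,j}C_{ij}\cost(u_i,u_j)$ among nonnegative matrices with row sums $1/N$ and column sums $\beta_j$. The ensemble transform \cite{Reich} is
\begin{equation}\label{eq.transform}
\ot_\Psi(\mu^N)=\frac1N\sum_{i=1}^N\delta(b_i),\qquad b_i=N\sum_{j=1}^NC_{ij}u_j .
\end{equation}
When there are several minimizers, any measurable choice is allowed.

We call $(\mu,\nu)$ a \emph{Monge pair} if every coupling of $\mu$ and $\nu$ with $\cost$-cyclically monotone support has the form $(\Id,T)_\#\mu$ for a Borel map $T$. When the optimal cost is finite, the couplings with such a support are exactly the optimal ones \cite[Theorem 5.10]{Villani}. The average of two distinct couplings induced by maps is not induced by a map, so the condition is then the \emph{Unique Deterministic Coupling} assumption of \cite{MTWB}. For the quadratic cost, $(\mu,\nu)$ is a Monge pair in two classical cases:
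\begin{itemize}
\item $\cX=\R^d$ and $\mu$ has a density, with no moment assumption \cite{McCann};
\item $\mu$ and $\nu$ have finite second moments, and $\mu$ is absolutely continuous with respect to a non-degenerate Gaussian measure on $\cX$ \cite[Theorem 6.2.10]{AGS}.
\end{itemize}

\subsection{Consistency}
Regularity of $T$ can be avoided by comparing the barycentres with a continuous approximation of $T$, as in the theory of convergence of maps through their graphs \cite[Section 5.4]{AGS}.

\begin{theorem}\label{thm.step}
Let $\mu^N\wc\mu$ be ensembles and $\Psi^N$ potentials such that $\nu^N=\bay_{\Psi^N}(\mu^N)\wc\nu$.
\begin{enumerate}
\item[(a)] If $(\mu,\nu)$ is a Monge pair and $\nu^N$ is uniformly integrable, then $\ot_{\Psi^N}(\mu^N)\to\nu$ in $W_1$.
\item[(b)] If $\cX=\R^d$, the cost is quadratic and $\mu$ has a density, then $\ot_{\Psi^N}(\mu^N)\wc\nu$.
\end{enumerate}
\end{theorem}
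\begin{proof}
The couplings $\gamma^N=\sum_{i,j}C_{ij}\delta(u_i,u_j)$ are tight, so it suffices to argue along a subsequence on which $\gamma^N\wc\gamma$. Every point of $\supp\gamma$ is a limit of points of $\supp\gamma^N$. Hence $\supp\gamma$ is $\cost$-cyclically monotone, and $\gamma=(\Id,T)_\#\mu$.

Let $\chi:\cX\to[0,1]$ be continuous, and let $g:\cX\to\cX$ be bounded and continuous. Since $\|b_i-g(u_i)\|\le N\sum_jC_{ij}\|u_j-g(u_i)\|$,
\begin{equation}\label{eq.D}
D_N(\chi):=\sum_{i,j}C_{ij}\,\chi(u_i)\|u_j-b_i\|\le2\int\chi(u)\|v-g(u)\|\,\gamma^N(du,dv).
\end{equation}
In case (a) take $\chi=1$. By uniform integrability, the right-hand side tends to $2\mu(\|T-g\|)$. This can be made arbitrarily small, because bounded continuous maps are dense in $L^1(\mu;\cX)$. Thus $W_1(\ot_{\Psi^N}(\mu^N),\nu^N)\le D_N(1)\to0$.

In case (b), let $\Omega$ be the interior of the convex hull of $\supp\mu$. It has full measure. Take $\chi$ with compact support $Q\subset\Omega$. There are $\varepsilon>0$ and finitely many points $(x_l,y_l)\in\supp\gamma$ such that the convex hull of the $x_l$ contains the closed $2\varepsilon$-neighbourhood of $Q$. For large $N$, pick $(x^N_l,y^N_l)\in\supp\gamma^N$ within distance $\varepsilon$ of these points. If $(u,v)\in\supp\gamma^N$ and $u\in Q$, some $l$ satisfies $\ip{v}{x_l-u}\ge2\varepsilon\|v\|$. Monotonicity of the support then gives
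\[
\varepsilon\|v\|\le\ip{v}{x_l^N-u}\le\ip{y_l^N}{x_l^N-u}.
\]
So $v$ is uniformly bounded wherever $\chi(u)>0$, and \eqref{eq.D} yields $D_N(\chi)\to0$ as before. If $\varphi$ is $1$-Lipschitz and $|\varphi|\le1$, then
$|\ot_{\Psi^N}(\mu^N)(\varphi)-\nu^N(\varphi)|\le D_N(\chi)+2\mu^N(1-\chi)$.
Let $N\to\infty$, and then let $\chi$ increase to $\one_\Omega$.
\end{proof}

\subsection{Necessity of the Monge condition}
The converse is harder. The two marginals of the discrete problem sit on the same particles, so moving a source also moves a target and changes its weight. We displace a small fraction of the particles, chosen so that the effect of the displacement on the sources dominates.

\begin{theorem}[Sharp criterion]\label{thm.necessary}
Let the cost be quadratic, let $\mu$ have compact support, let $\Psi$ be a Lipschitz potential, and set $\nu=\bay_\Psi(\mu)$. The following are equivalent.
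\begin{enumerate}
\item[(i)] $(\mu,\nu)$ is a Monge pair.
\item[(ii)] For all ensembles $\mu^N\wc\mu$ contained in a common bounded set, and all choices of optimal matrices, $\ot_\Psi(\mu^N)\wc\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem.weight} and Theorem \ref{thm.step} show that (i) implies (ii). Suppose that (i) fails. Normalize $\mu(\Psi)=1$ and set $S=\supp\mu$. Let $F(\alpha,\alpha')$ be the maximum of $\E\ip XY$ over the couplings of $\alpha$ and $\alpha'$; the maximizers are the optimal couplings. The function $F$ is concave. By gluing couplings, it is $W_1$-Lipschitz on distributions supported in a fixed ball. Put $F_0=F(\mu,\nu)$.

\medskip\noindent\emph{Step 1: a set on which mass splits.}
Let $\gamma_0$ be an optimal coupling that is not induced by a map. For some unit vector $\ee$, with $\ell=\ip{\ee}{\cdot}$, the variable $\ell(Y)$ is not a function of $X$ under $\gamma_0$. Take a countable dense set of levels $m$ with $\nu(\ell=m)=0$. By countability, there are one such level $m$, a number $\varepsilon>0$ and a set $A_0$ with $\mu(A_0)>0$ such that both events $\{\pm(\ell(Y)-m)>\varepsilon\}$ have positive probability given $X=u$, for $u\in A_0$. Translating the space, we may assume $m=0$. Thus $\nu(\ell=0)=0$.

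For an optimal coupling, let $[h_-(y),h_+(y)]$ be the smallest closed interval that carries the law of $\ell(X)$ given $Y=y$. Let $\gamma$ be a countable mixture, with positive weights, of $\gamma_0$ and a sequence of optimal couplings along which $\nu(h_+-h_-)$ tends to its supremum. Then $\gamma$ is optimal and attains this supremum. From now on $h_\pm$ refer to $\gamma$. Mixing $\gamma$ with another optimal coupling cannot enlarge the intervals on a set of positive measure, so
\begin{equation}\label{eq.h}
h_-(Y)\le\ell(X)\le h_+(Y)\quad\text{a.s.\ under every optimal coupling.}
\end{equation}
Set $\varepsilon'=\varepsilon/(2\max_S\Psi)$. Since $\mu$ and $\nu$ are equivalent, there are $\theta\in(0,1)$ and $A\subset A_0$ with $\mu(A)>0$ such that, for $u\in A$ and both signs,
\begin{equation}\label{eq.theta}
\gamma\big(\pm\ell(Y)>\varepsilon\mid X=u\big)\ge\theta,\qquad
\gamma\big(|\ell(X)-h_\pm(u)|<\varepsilon'\mid Y=u\big)\ge\theta .
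\end{equation}

\noindent\emph{Step 2: the ensembles.}
Let $X\sim\mu$, and let $\chi\in\{0,1\}$ satisfy $\PP(\chi=1\mid X)=\theta\one_A(X)$. Choose points $(x_i,\chi_i)\in S\times\{0,1\}$, $i\le N$, whose empirical law converges to that of $(X,\chi)$. We can couple $(X,\chi)$ with a uniform index $I$ so that
\[
\delta_N:=\E\|x_I-X\|+\PP(\chi_I\ne\chi)\to0 .
\]
Choose $t=t_N>0$ with $t\to0$ and $\delta_N=o(t)$. Let $R=1+\max_S|\ell|$, and take $N$ so large that $tR\le1$.

To $\xi\in[-R,R]^N$ associate the particles $u_i=x_i+t\xi_i\ee$, and the set of vectors $(-\chi_i\ell(b_i))_{i\le N}$ produced by all the optimal matrices of this ensemble. This is a nonempty convex subset of $[-R,R]^N$. Its dependence on $\xi$ has closed graph, because $F$ is continuous. Kakutani's fixed point theorem gives $\xi$ and an optimal matrix $C$ such that
\begin{equation}\label{eq.fixed}
\xi_i=-\chi_i\,\ell(b_i),\qquad1\le i\le N.
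\end{equation}
Let $\mu^N$ be the resulting ensemble and $\nu^N=\bay_\Psi(\mu^N)=\sum_j\beta_j\delta(u_j)$. The ensembles lie in a common compact set and converge to $\mu$.

Let $\widetilde\beta_j\propto\Psi(x_j)$ be the normalized weights before the displacement. They satisfy $|\beta_j-\widetilde\beta_j|\le c\,t\widetilde\beta_j$ for a constant $c$. Pass to a subsequence along which:
\begin{itemize}
\item $N^{-1}\sum_i|\xi_i|$ converges to a number $a\ge0$;
\item $\sum_{i,j}C_{ij}\delta(x_i,x_j,\xi_j)$ converges weakly to the law of a triple $(X^*,Y^*,\eta^*)$;
\item $t^{-1}\sum_j(\beta_j-\widetilde\beta_j)\delta(x_j)$ converges weakly to a signed measure $\varsigma$.
\end{itemize}
The pair $(X^*,Y^*)$ is an optimal coupling of $\mu$ and $\nu$, by continuity of $F$. The measure $\varsigma$ has total mass zero and $|\varsigma|\le c\nu$. By the Arzel\`a--Ascoli theorem, the last convergence is uniform over $1$-Lipschitz test functions.

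Fix $r\ge1$ and set $\beta^r=\widetilde\beta+r(\beta-\widetilde\beta)$, a probability vector for large $N$. As $\Psi$ is Lipschitz, $W_1(\sum_j\widetilde\beta_j\delta(x_j),\nu)=O(\delta_N)$. Hence $W_1(\sum_j\beta^r_j\delta(x_j),\nu+rt\varsigma)=o(t)$. The function $s\mapsto F(\mu,\nu+s\varsigma)$ is concave and Lipschitz near zero, so it has a finite right derivative $F'$ there. Therefore
\begin{equation}\label{eq.expand}
F\Big(\frac1N\sum_i\delta(x_i),\sum_j\beta_j^r\delta(x_j)\Big)=F_0+rtF'+o(t).
\end{equation}

\noindent\emph{Step 3: an upper bound.}
We have $\ip{u_i}{u_j}=\ip{x_i}{x_j}+t\xi_i\ell(x_j)+t\xi_j\ell(x_i)+O(t^2)$. By \eqref{eq.fixed},
\[
\sum_{i,j}C_{ij}\,\xi_i\ell(x_j)=-\frac1N\sum_i\xi_i^2+O(t)\le O(t).
\]
By \eqref{eq.h},
\[
\sum_{i,j}C_{ij}\,\xi_j\ell(x_i)\to\E[\eta^*\ell(X^*)]\le H:=\E\big[\eta^*_+h_+(Y^*)-\eta^*_-h_-(Y^*)\big].
\]
Together with \eqref{eq.expand} for $r=1$, this gives
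\begin{equation}\label{eq.upper}
F(\mu^N,\nu^N)\le F_0+t(F'+H)+o(t).
\end{equation}

\noindent\emph{Step 4: a lower bound.}
Set $\zeta=\xi_I\chi$, so that $\PP(\zeta\ne0\mid X)\le\theta\one_A(X)$ and $\E|\zeta|\to a$. Let $Y\sim\nu$, and let $\eta$ given $Y=u$ have the law of $\zeta$ given $X=u$. In other words, the law of $(Y,\eta)$ is that of $(X,\zeta)$ re-weighted by $\Psi(X)$. With $\widetilde\nu^N=\sum_j\widetilde\beta_j\delta(u_j)$,
\[
W_1\big(\mu^N,\law(X+t\zeta\ee)\big)+W_1\big(\widetilde\nu^N,\law(Y+t\eta\ee)\big)=O(\delta_N)=o(t).
\]
Moreover $\E|\eta|\le(\max_S\Psi)\,\E|\zeta|$, and $(Y,\eta)$ converges in law to $(Y^*,\eta^*)$.

We now couple $(X,\zeta)$ and $(Y,\eta)$ in such a way that $(X,Y)\sim\gamma$ and
\[
\pm\zeta>0\ \Rightarrow\ \pm\ell(Y)>\varepsilon,\qquad\quad
\pm\eta>0\ \Rightarrow\ |\ell(X)-h_\pm(Y)|<\varepsilon'.
\]
To attach $\zeta$, condition on $X=u\in A$; outside $A$ we have $\zeta=0$. Let $p_\pm$ be the conditional probability that $\pm\zeta>0$, and let $E_\pm=\{\pm\ell(Y)>\varepsilon\}$. Since $p_++p_-\le\theta$, \eqref{eq.theta} gives
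\[
p_+\gamma(\cdot\mid E_+,X=u)+p_-\gamma(\cdot\mid E_-,X=u)\le\gamma(\cdot\mid X=u).
\]
Assign the two terms on the left to $\zeta>0$ and $\zeta<0$, and the remainder to $\zeta=0$. Attach $\eta$ in the same way, conditioning on $Y$, and take $\zeta$ and $\eta$ independent given $(X,Y)$. Evaluating $\E\ip{X+t\zeta\ee}{Y+t\eta\ee}$ gives
\[
F(\mu^N,\widetilde\nu^N)\ge F_0+t\Big(\varepsilon\,\E|\zeta|-\varepsilon'\,\E|\eta|+\E\big[\eta_+h_+(Y)-\eta_-h_-(Y)\big]\Big)-o(t).
\]
The last expectation tends to $H$. Indeed $Y$ and $Y^*$ both have law $\nu$, so $h_\pm$ may be replaced by continuous approximations in $L^1(\nu)$. Hence
$F(\mu^N,\widetilde\nu^N)\ge F_0+t(H+\varepsilon a/2)-o(t)$.

By \eqref{eq.expand}, we also have $F(\mu^N,\sum_j\beta_j^r\delta(u_j))\ge F_0+rtF'-c't-o(t)$, with $c'$ independent of $r$. Since $\beta=(1-1/r)\widetilde\beta+\beta^r/r$, concavity of $F$ and \eqref{eq.upper} yield
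\[
F'+H\ge(1-1/r)(H+\varepsilon a/2)+F'-c'/r .
\]
Letting $r\to\infty$ shows that $a=0$.

\medskip\noindent\emph{Step 5: conclusion.}
Along the subsequence, $N^{-1}\sum_i\chi_i|\ell(b_i)|\to0$ by \eqref{eq.fixed}, while $N^{-1}\sum_i\chi_i\to\theta\mu(A)$. Any weak limit point of $\ot_\Psi(\mu^N)$ along it gives mass at least $\theta\mu(A)>0$ to $\{\ell=0\}$. This set is $\nu$-null, so (ii) fails.
\end{proof}

\begin{remark}
Condition (i) can fail for smooth potentials and atomless distributions. Let $\mu$ be uniform on $[0,1]\times\{0,1\}$, and let $\Psi$ take a different constant value on each segment. The optimal coupling keeps the first coordinate and splits the mass of one segment. Statement (ii) ranges over all inputs and all minimizers, as does \cite[Theorem 6]{MTWB}. When it fails, particular inputs or tie-breaking rules may still converge.
\end{remark}

\subsection{Regularity and stability}
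The quantitative results use the following setting.

\begin{assumption}[Gaussian prior]\label{ass.gauss}
The cost is quadratic. The prior $\mu_0$ is a centred Gaussian with injective covariance $\Sigma$ of operator norm $\sigma^2$. The log-likelihood $V$ is $L$-Lipschitz, with $L>0$, and $-B\le V\le0$.
\end{assumption}

With Gaussian noise, the condition on $V$ holds whenever the forward map is bounded and Lipschitz.

Gw\'o\'zd\'z \cite{Gwozdz} proved the conjecture of \cite{FMS} that the optimal map from a Gaussian to a log-Lipschitz perturbation of it has a dimension-free Lipschitz constant. We need a version in which both marginals are perturbed and the space is a Hilbert space. It serves only as a tool here, and we prove it without optimizing the constant. The proof applies Caffarelli's maximum principle \cite{Caf} to a three-point function as in \cite{Kor}, with a barrier in the spirit of \cite{IL}.

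\begin{prop}\label{prop.lip}
Under Assumption \ref{ass.gauss}, there is $\Lambda\ge1$, depending only on $\sigma L$, with the following property. For all $\tau,\tau'\in[0,1]$, the optimal map from $\pi_\tau$ to $\pi_{\tau'}$ is $T=\nabla\Phi$, where $\Phi$ is $\Lambda^{-1}$-strongly convex and $T$ is $\Lambda$-Lipschitz.
\end{prop}
\begin{proof}
By scaling, assume $\sigma=1$.

\medskip\noindent\emph{Step 1: the barrier.}
The function $\omega(p)=\log(1+p)-p/(1+p)$ is an increasing bijection of $[0,\infty)$, with $\omega(p)\sim p^2/2$ at zero. Define $p(s)$ by
\begin{equation}\label{eq.p}
\omega(p(s))=\big(4Ls-\tfrac38s^2\big)_+ .
\end{equation}
This function is continuous, compactly supported and $O(\sqrt s)$. We may therefore set
\[
\Lambda=2\exp\int_0^\infty\frac{p(z)}z\,dz,\qquad
R(s)=\frac s2\exp\Big(-\int_s^\infty\frac{p(z)}z\,dz\Big),\qquad
\Theta(r)=\int_0^rR^{-1}(z)\,dz .
\]
The ratio $R(s)/s$ is nondecreasing, lies between $1/\Lambda$ and $1/2$, and $sR'(s)=(1+p(s))R(s)$. Let $r>0$ and $s=\Theta'(r)$. As $\Theta'(r)/r$ is nonincreasing, $\Theta(r)\ge rs/2$. Thus
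\begin{equation}\label{eq.barrier}
2r\le s\le\Lambda r,\qquad \Theta''(r)=\frac{s}{(1+p(s))\,r}\le\frac1{1+p(s)}\,\frac{2\Theta(r)}{r^2}.
\end{equation}

\noindent\emph{Step 2: finite dimension.}
Let $\cX=\R^n$, and condition the target on the open ball of radius $D$ centred at zero. The source density is positive and locally H\"older on $\R^n$. The target density is H\"older and bounded above and below on a bounded convex set. By \cite[Theorem 1]{CEF}, the optimal map $T=\nabla\Phi$ is then a $C^1$ diffeomorphism from $\R^n$ onto the ball. For $t\in[0,1]$, put $x_t=(1-t)x_0+tx_1$ and $r=\|x_1-x_0\|$. We claim that
\[
G(x_0,x_1,t):=(1-t)\Phi(x_0)+t\Phi(x_1)-\Phi(x_t)-t(1-t)\Theta(r)\le0 .
\]

Suppose that $\sup G>0$. Convexity of $\Phi$ and $\Theta(r)\ge r^2$ give
\[
G\le t(1-t)\,r\big(\|T(x_1)-T(x_0)\|-r\big),
\]
so $G>0$ forces $r<2D$. Moreover $T(x)-Dx/\|x\|\to0$ at infinity. Indeed, if $\|x\|\to\infty$ with $x/\|x\|\to w$ and $T(x)\to y$, monotonicity gives $\ip{y-T(z)}w\ge0$ for all $z$, whence $y=Dw$. The supremum is therefore attained, at a point with $0<t<1$ and $r>0$.

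At this point write $\ee=(x_1-x_0)/r$ and $s=\Theta'(r)$. For $i\in\{0,t,1\}$, write $y_i=T(x_i)$ and $H_i=D^2\Phi(x_i)$. The first-order conditions in $x_0$ and $x_1$ read
\begin{equation}\label{eq.collinear}
y_0=y_t-ts\,\ee,\qquad y_1=y_t+(1-t)s\,\ee .
\end{equation}
We take second variations by translating both endpoints, by dilating them about $x_t$, and by varying $t$. These give, respectively,
\[
(1-t)H_0+tH_1\le H_t,\qquad
t\ip{\ee}{H_0\ee}+(1-t)\ip{\ee}{H_1\ee}\le\Theta''(r),\qquad
\frac{2\Theta(r)}{r^2}\le\ip{\ee}{H_t\ee}.
\]
Let $Q_i=H_t^{-1/2}H_iH_t^{-1/2}$. The first inequality gives $(1-t)\operatorname{tr}(Q_0-\Id)+t\operatorname{tr}(Q_1-\Id)\le0$. The other two and \eqref{eq.barrier} show that $Q_0$ or $Q_1$ has an eigenvalue at most $1/(1+p(s))$. The function $z-1-\log z$ is nonnegative, decreases on $(0,1]$, and equals $\omega(p)$ at $z=1/(1+p)$. Summing it over the eigenvalues, we obtain
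\begin{equation}\label{eq.logdet}
(1-t)\log\det Q_0+t\log\det Q_1\le-t(1-t)\,\omega(p(s)).
\end{equation}

On the other hand, up to an additive constant, the Monge--Amp\`ere equation is
\[
\log\det H_i=\tfrac12\ip{y_i}{\Sigma^{-1}y_i}-\tau'V(y_i)-\tfrac12\ip{x_i}{\Sigma^{-1}x_i}+\tau V(x_i).
\]
We have $|(1-t)V(x_0)+tV(x_1)-V(x_t)|\le2t(1-t)Lr$. By \eqref{eq.collinear}, the same holds for the $y_i$ with $s$ in place of $r$. The left-hand side of \eqref{eq.logdet} is therefore at least
\[
t(1-t)\Big[\tfrac12\ip{\ee}{\Sigma^{-1}\ee}(s^2-r^2)-2L(s+r)\Big]\ge t(1-t)\big[\tfrac38s^2-3Ls\big],
\]
where we used $r\le s/2$ and $\Sigma^{-1}\ge\Id$. Thus $\omega(p(s))\le3Ls-\frac38s^2$, contradicting \eqref{eq.p}. This proves the claim. Since $\Theta(r)\le\Lambda r^2/2$, the function $\frac\Lambda2\|\cdot\|^2-\Phi$ is convex.

\medskip\noindent\emph{Step 3: passage to the limit.}
Let $P_n$ be the projection on the first $n$ eigenvectors of $\Sigma$, with $P_n=\Id$ if $n\ge\dim\cX$. Consider
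\[
\alpha_n\propto e^{\tau V}(P_n)_\#\mu_0,\qquad \alpha'_n\propto e^{\tau'V}\one_{\|u\|<n}\,(P_n)_\#\mu_0 .
\]
They converge weakly to $\pi_\tau$ and $\pi_{\tau'}$, with bounded first moments. Let $\Phi_n$ be the function from Step 2, composed with $P_n$ and normalized by $\Phi_n(0)=0$. As $\|\nabla\Phi_n(0)\|\le\alpha_n'(\|u\|)+\Lambda\alpha_n(\|u\|)$, the $\Phi_n$ are uniformly Lipschitz on balls. A subsequence converges pointwise to a continuous $\Phi$ such that $\Phi$ and $\frac\Lambda2\|\cdot\|^2-\Phi$ are convex. By \cite[Theorem 18.15]{BC}, such a function is differentiable, its gradient $T$ is $\Lambda$-Lipschitz, and
\begin{equation}\label{eq.coco}
\ip{T(x)-T(x')}{x-x'}\ge\Lambda^{-1}\|T(x)-T(x')\|^2 .
\end{equation}
Along a further subsequence, $(\Id,\nabla\Phi_n)_\#\alpha_n$ converges to a coupling of $\pi_\tau$ and $\pi_{\tau'}$. Passing to the limit in the subgradient inequality shows that its support lies in the graph of $T$. So $T$ is the optimal map.

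Exchanging $\tau$ and $\tau'$ gives an optimal map $T'$ with the same properties. By uniqueness of the optimal coupling, $T'\circ T=\Id$ almost everywhere. This holds everywhere, since the maps are continuous and $\mu_0$ has full support. Inequality \eqref{eq.coco} for $T'$, at the points $T(x)$ and $T(x')$, is the strong convexity of $\Phi$.
\end{proof}

The next estimate is a Hilbert space form of the stability argument of \cite{MBNW,BM}.

\begin{lemma}\label{lem.stab}
Let Assumption \ref{ass.gauss} hold and let $T$ be as in Proposition \ref{prop.lip}. For every ensemble $\alpha$ and potential $\Psi$, set $w=W_2(\alpha,\pi_\tau)$ and $w'=W_2(\bay_\Psi(\alpha),\pi_{\tau'})$. Then
\[
\Big(\sum_{i,j}C_{ij}\|u_j-T(u_i)\|^2\Big)^{1/2}\le\Lambda(\Lambda w+w'),\qquad
W_2(\ot_\Psi(\alpha),\pi_{\tau'})\le\Lambda(\Lambda w+w')+\Lambda w .
\]
\end{lemma}
\begin{proof}
The convex conjugate $\Phi^*$ is also $\Lambda^{-1}$-strongly convex with $\Lambda$-Lipschitz gradient. Hence
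\[
\frac1{2\Lambda}\|y-T(x)\|^2\le\Phi(x)+\Phi^*(y)-\ip xy\le\frac\Lambda2\|y-T(x)\|^2 .
\]
The matrix $C$ minimizes the integral of the middle term among couplings of $\alpha$ and $\bay_\Psi(\alpha)$. So the sum in the statement is at most $\Lambda^2W_2^2(T_\#\alpha,\bay_\Psi(\alpha))$. Since $W_2(T_\#\alpha,\pi_{\tau'})\le\Lambda w$, the first bound follows. By Jensen's inequality, the same sum dominates $N^{-1}\sum_i\|b_i-T(u_i)\|^2$, and hence $W_2^2(\ot_\Psi(\alpha),T_\#\alpha)$. This gives the second bound.
\end{proof}

\section{Sequential Ensemble Transform}\label{sec.set}

\subsection{Description and consistency}
Let $M_k$ be a $\mu_k$-invariant kernel, with mutation operator $\mut_k$. Starting from an ensemble $\mu_0^N$, the SET method computes
\begin{equation}\label{eq.set}
\mu_k^N=\mut_k\circ\ot_{\Psi_k}(\mu_{k-1}^N).
\end{equation}

\begin{assumption}\label{ass.set}
Almost surely $\mu_0^N\wc\mu_0$, and one of the following holds.
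\begin{enumerate}
\item[(E)] $\cX=\R^d$, the cost is quadratic, and $\mu_0$ has a density.
\item[(H)] Each $(\mu_{k-1},\mu_k)$ is a Monge pair, $\mu_0^N$ is almost surely uniformly integrable, and the kernels satisfy \eqref{eq.growth} with a common constant.
\end{enumerate}
\end{assumption}

\begin{theorem}[Consistency of SET]\label{thm.set}
Let Assumption \ref{ass.set} hold. Suppose that each $\Psi_k$ is bounded, and that $\Psi_k$ and $u\mapsto M_k(u,\cdot)$ are continuous at $\mu_0$-almost every point, the latter for the weak topology. Then, almost surely, $\mu_k^N\wc\mu_k$ for all $k\le K$. In case (H) the convergence holds in $W_1$.
\end{theorem}
\begin{proof}
All the $\mu_k$ are equivalent to $\mu_0$. Suppose that the claim holds at step $k-1$. Lemma \ref{lem.weight} and Theorem \ref{thm.step} give $\widetilde\mu^N_k:=\ot_{\Psi_k}(\mu_{k-1}^N)\wc\mu_k$, with uniform integrability in case (H). For bounded continuous $\varphi$, \eqref{eq.cmt} gives $\widetilde\mu_k^N(M_k\varphi)\to\mu_k(M_k\varphi)=\mu_k(\varphi)$. Lemma \ref{lem.mut} completes the induction.
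\end{proof}

In \cite{MTWB}, bounded support serves to bound the potentials and a moment of order $p>1$ of the ensembles. Condition \eqref{eq.growth} is used here only to preserve uniform integrability, so it can be dropped whenever such a moment bound is available. With those bounds, Theorem \ref{thm.set} contains \cite[Theorem 8]{MTWB} and removes its regularity assumption. In case (E), no condition on moments, on the growth of the kernels, or on the transport maps remains.

\subsection{Adaptive tempering and mutations}
Take the quadratic cost, and let $M_{\tau,\vartheta}$ be $\pi_\tau$-invariant kernels with a tuning parameter $\vartheta$ in a compact metric space. The \emph{adaptive SET} is \eqref{eq.set} with
\[
\Psi_k=\exp\big((\tau_k-\tau_{k-1})V\big),\qquad M_k=M_{\tau_k,\vartheta_k},\qquad0=\tau_0\le\tau_1\le\dots\le1 .
\]
The temperature $\tau_k$ is any measurable function of the run before step $k$. The parameter $\vartheta_k$ may also depend on the $k$-th transported ensemble. If $\tau_k=\tau_{k-1}$, the transport does nothing, so repeated mutations with a data-driven stopping rule are included.

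The rule used in \cite{MTWB} fixes $\xi_\ess\in(0,1)$ and raises the temperature by the smallest $s$ such that
\[
\ess(s)=\mu_{k-1}^N(e^{sV})^2\big/\mu_{k-1}^N(e^{2sV})\le\xi_\ess ,
\]
truncating at temperature one. It then performs between $1$ and $p_{\max}$ mutations. We call this the \emph{ESS rule}.

For a centred Gaussian prior, the preconditioned Crank--Nicolson (pCN) kernel \cite{CRSW} with parameter $\rho\in[0,1]$ proposes and accepts according to
\begin{equation}\label{eq.pcn}
\widehat u=\rho u+\sqrt{1-\rho^2}\,\zeta,\quad\zeta\sim\mu_0,\qquad
a(u,\widehat u)=\min\big(1,e^{\tau(V(\widehat u)-V(u))}\big).
\end{equation}
The value $\rho=1$ gives the identity kernel.

\begin{theorem}[Consistency of adaptive SET]\label{thm.adaptive}
Let $V\le0$ be continuous $\mu_0$-a.e. Suppose that for each $(\tau,\vartheta)$ and $\mu_0$-almost every $u$, the map $(\tau',\vartheta',u')\mapsto M_{\tau',\vartheta'}(u',\cdot)$ is weakly continuous at $(\tau,\vartheta,u)$. Let Assumption \ref{ass.set} hold, where in case (H) the Monge condition is replaced by the requirement that $\mu_0$ is a non-degenerate Gaussian.

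Then, almost surely and for every $k$, the bounded-Lipschitz distance between $\mu_k^N$ and $\pi_{\tau_k}$ tends to zero. Under the ESS rule, the output converges weakly to $\mu_\post$ almost surely.
\end{theorem}
\begin{proof}
Fix an outcome outside the null sets of Assumption \ref{ass.set} and of Lemma \ref{lem.mut}, for all steps. Every subsequence has a further subsequence along which $(\tau_l,\vartheta_l)_{l\le k}$ converges, to $(\bar\tau_l,\bar\vartheta_l)_{l\le k}$ say. Along it, the functions $\Psi_l$ and $M_l\varphi$, for bounded continuous $\varphi$, are uniformly bounded and converge continuously $\mu_0$-a.e. Each $(\pi_{\bar\tau_{l-1}},\pi_{\bar\tau_l})$ is a Monge pair. The induction in the proof of Theorem \ref{thm.set} gives $\mu_k^N\wc\pi_{\bar\tau_k}$. The first claim follows because $\tau\mapsto\pi_\tau$ is continuous in total variation.

Since $\pi_\tau\le\mu_0/\mu_0(e^V)$, there is $\delta>0$ with $\inf_\tau\pi_\tau(e^{\delta V})^2>\xi_\ess$. The same subsequence argument and \eqref{eq.cmt} show that, for each fixed $k$, eventually $\ess(s)\ge\mu_{k-1}^N(e^{\delta V})^2>\xi_\ess$ for all $s\le\delta$. For large $N$ the run thus ends within $p_{\max}\lceil1/\delta\rceil$ steps, and the first claim applies to these finitely many steps.
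\end{proof}

The pCN kernels meet the hypotheses. Condition \eqref{eq.growth} follows from $\|\widehat u\|\le\|u\|+\|\zeta\|$. The proposal preserves $\mu_0$, so for almost every $u$ it falls almost surely on a continuity point of $V$, and dominated convergence gives the required continuity. Theorem \ref{thm.adaptive} therefore applies in function space to every almost everywhere continuous forward map with Gaussian noise.

\subsection{A dimension-free error bound}

\begin{theorem}[Comparison with exact sampling]\label{thm.rate}
Let Assumption \ref{ass.gauss} hold. Run the adaptive SET from $N$ independent draws of $\mu_0$, with pCN kernels and any rule for choosing $\tau_k$ and $\rho_k\in[0,1]$. There is a constant $\kappa$, depending only on $B$ and $\sigma L$, such that for all $N\ge1$ and $k\ge0$,
\begin{equation}\label{eq.rate}
\big(\E\,W_2^2(\mu_k^N,\pi_{\tau_k})\big)^{1/2}\le\kappa^{k+1}\,\err(\mu_\post).
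\end{equation}
Under the ESS rule, the output satisfies this bound with $\mu_\post$ as target and $k=p_{\max}\lceil2B/\log(1/\xi_\ess)\rceil$, provided $B>0$.
\end{theorem}
\begin{proof}
Talagrand's inequality \cite{Tal} states that $W_2^2(f\mu_0,\mu_0)\le2\sigma^2\mu_0(f\log f)$ for every probability density $f$. Push it forward by the $\Lambda$-Lipschitz map from $\mu_0$ to $\pi_\tau$, and use $f\log f\le f(f-1)$. This gives $W_2(f\pi_\tau,\pi_\tau)\le\sqrt2\,\sigma\Lambda\|f-1\|_{L^2(\pi_\tau)}$. By duality in $L^2$, for any distribution $\pi$,
\begin{equation}\label{eq.T2}
|\pi(\varphi)-\pi_\tau(\varphi)|\le A\|\varphi\|_{L^2(\pi_\tau)}\ \text{for all bounded Borel }\varphi
\ \Longrightarrow\ W_2(\pi,\pi_\tau)\le\sqrt2\,\sigma\Lambda A .
\end{equation}
We also have $\pi_\tau\le e^B\pi_{\tau'}$ for all $\tau,\tau'$. In the next two steps, $\alpha$ is an arbitrary ensemble, $w=W_2(\alpha,\pi_\tau)$, and $(X,X')$ is an optimal coupling of $\pi_\tau$ and $\alpha$.

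\medskip\noindent\emph{Re-weighting.}
Let $\tau'\ge\tau$ and $\Psi=e^{(\tau'-\tau)V}$. This potential is $L$-Lipschitz with values in $[e^{-B},1]$. The variables $Q=\Psi(X')/\alpha(\Psi)$ and $Q_0=\Psi(X)/\pi_\tau(\Psi)$ satisfy $Q\le e^B$ and $\|Q-Q_0\|_{L^2}\le2e^{2B}Lw$. Under the probability $Q\,d\PP$, the variable $X'$ has law $\bay_\Psi(\alpha)$ and lies within $L^2$ distance $e^{B/2}w$ of $X$. Furthermore,
\[
|\E[Q\varphi(X)]-\pi_{\tau'}(\varphi)|=|\E[(Q-Q_0)\varphi(X)]|\le2e^{5B/2}Lw\,\|\varphi\|_{L^2(\pi_{\tau'})}.
\]
By \eqref{eq.T2},
\begin{equation}\label{eq.bayeslip}
W_2(\bay_\Psi(\alpha),\pi_{\tau'})\le\big(e^{B/2}+2\sqrt2\,e^{5B/2}\Lambda\sigma L\big)\,w .
\end{equation}

\noindent\emph{Mutation.}
Let $M$ be a pCN kernel at temperature $\tau$. Build proposals $\widehat X$ and $\widehat X'$ from the same noise $\zeta$. Accept both with probability $a'=a(X',\widehat X')$, and otherwise reject both. This is a generalized coupling, in the spirit of \cite{HMS}: only the second chain follows $M$. The outputs $Z$ and $Z'$ satisfy $Z'\sim\alpha M$ and $\|Z-Z'\|\le\|X-X'\|$. With $a=a(X,\widehat X)$, invariance of $\pi_\tau$ gives
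\[
\E\varphi(Z)-\pi_\tau(\varphi)=\E\big[(a'-a)\big(\varphi(\widehat X)-\varphi(X)\big)\big].
\]
Here $|a'-a|\le2L\|X-X'\|$. Since the proposal preserves $\mu_0$, the law of $\widehat X$ is at most $e^B\mu_0\le e^{2B}\pi_\tau$. The right-hand side is therefore at most $4e^BLw\|\varphi\|_{L^2(\pi_\tau)}$ in absolute value. By \eqref{eq.T2},
\begin{equation}\label{eq.pcnlip}
W_2(\alpha M,\pi_\tau)\le\big(1+4\sqrt2\,e^B\Lambda\sigma L\big)\,w .
\end{equation}

\noindent\emph{Recursion.}
The bounds \eqref{eq.bayeslip}, \eqref{eq.pcnlip} and Lemma \ref{lem.stab} are deterministic and uniform in the parameters. They hold on every outcome, however the parameters were chosen. Thus $\bar p=\ot_{\Psi_k}(\mu_{k-1}^N)M_k$ satisfies
\[
W_2(\bar p,\pi_{\tau_k})\le\kappa_1W_2(\mu^N_{k-1},\pi_{\tau_{k-1}}),
\]
where $\kappa_1$ depends only on $B$ and $\sigma L$. Let $\mathcal F$ be generated by the run just before the $k$-th mutation. Lemma \ref{lem.sample} and \eqref{eq.err} give
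\[
\E\big[W_2^2(\mu_k^N,\pi_{\tau_k})\mid\mathcal F\big]^{1/2}\le3\err(\bar p)+W_2(\bar p,\pi_{\tau_k})\le3\err(\pi_{\tau_k})+7W_2(\bar p,\pi_{\tau_k}).
\]
By Proposition \ref{prop.lip} and \eqref{eq.err}, $\err(\pi_\tau)\le\Lambda\err(\mu_\post)$ for all $\tau$. The left-hand side $e_k$ of \eqref{eq.rate} therefore satisfies
\[
e_0\le\Lambda\err(\mu_\post),\qquad e_k\le7\kappa_1e_{k-1}+3\Lambda\err(\mu_\post).
\]
This proves \eqref{eq.rate} with $\kappa=7\kappa_1+3\Lambda$.

Finally, $\ess(s)\ge e^{-2sB}$. Every temperature increment of the ESS rule, except possibly the last, is thus at least $\log(1/\xi_\ess)/(2B)$. A run that ends early can be padded with steps having $\tau=\rho=1$, which change nothing.
\end{proof}

Restricting the problem to the span of the first $n$ eigenvectors of $\Sigma$ does not increase $B$, $L$, $\sigma$ or $\err(\mu_0)$. Since $\err(\mu_\post)\le\Lambda\err(\mu_0)$, the error bound is uniform over all such discretizations.

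\section{Exact Rate in Function Space}\label{sec.example}

We now take $\cX$ infinite-dimensional, with ordered prior eigenvalues $\lambda_j\asymp j^{-1-2a}$ for some $a>0$. This is the decay of Mat\'ern priors. In this section, implied constants may depend on everything except $N$ and the truncation level $m$, and $N$ is large.

The transform is known to shrink the spread of the ensemble \cite{AWR}. For the first step, we measure this by
\[
\Delta_N=\bay_{\Psi_1}(\mu_0^N)(\|u\|^2)-\ot_{\Psi_1}(\mu_0^N)(\|u\|^2)=\sum_{i,j}C_{ij}\|u_j-b_i\|^2 .
\]

\begin{coro}\label{cor.rate}
In the setting of Theorem \ref{thm.rate}, for every fixed $k$,
\[
\E\,W_2^2(\mu_k^N,\pi_{\tau_k})\asymp(\log N)^{-2a},
\]
and no distribution with $N$ atoms achieves a smaller order. If $V$ is not constant and $\tau_1>0$ is fixed, then also $\E\Delta_N\asymp(\log N)^{-2a}$.
\end{coro}
\begin{proof}
The order of the sampling and quantization errors of such Gaussian measures is classical \cite{LP,BLG}. We include the short arguments.

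\medskip\noindent\emph{Upper bounds.}
Let $X\sim\mu_0$. Round its first $m$ coordinates to the nearest multiple of $\sqrt{\lambda_m}$ and set the others to zero. Call the result $X_m$, and its law $q$. Then $\|X_m\|\le2\|X\|$ and
$\E\|X-X_m\|^2\le m\lambda_m+\sum_{j>m}\lambda_j\lesssim m^{-2a}$.

For a centred Gaussian of standard deviation $s\ge1$ rounded to the integers, the square roots of the masses sum to $O(\sqrt s)$. Since $m^m/m!\le e^m$, it follows that
\[
\sum_z\sqrt{q_z}\le\prod_{j\le m}c_0(\lambda_j/\lambda_m)^{1/4}\le e^{cm}
\]
for some constants $c_0,c>0$. The empirical law $\widehat q$ of $N$ draws from $q$ thus satisfies $\E\sum_z|\widehat q_z-q_z|\le N^{-1/2}e^{cm}$. We have $W_2^2(\widehat q,q)\le2\sum_z\|z\|^2|\widehat q_z-q_z|$ by \cite[Theorem 6.15]{Villani}. The Cauchy--Schwarz inequality and \eqref{eq.err} then give
\[
\err(\mu_0)^2\lesssim m^{-2a}+N^{-1/4}e^{cm/2}.
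\]
Taking $m=\lfloor(\log N)/(4c)\rfloor$ yields $\err(\mu_0)^2\lesssim(\log N)^{-2a}$. Theorem \ref{thm.rate} gives the first upper bound. The second follows from $\Delta_N\le\sum_{i,j}C_{ij}\|u_j-T(u_i)\|^2$, Lemma \ref{lem.stab} and \eqref{eq.bayeslip}.

\medskip\noindent\emph{Lower bounds.}
Take $m=\lceil6\log N\rceil$ and $r^2=m\lambda_m/e^2\asymp(\log N)^{-2a}$. The first $m$ coordinates of $X$ have density at most $(2\pi\lambda_m)^{-m/2}$, and the unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$. Every ball of radius $r$ therefore has $\mu_0$-mass at most $e^{-m/2}\le N^{-3}$. Hence any distribution with $N$ atoms is at squared $W_2$ distance at least $r^2(1-e^BN^{-2})$ from every $\pi_\tau$.

With probability at least $1-1/N$, the initial particles are also pairwise $r$-separated. On this event, using $C_{ij}\le\min(\beta_j,1/N)$,
\[
\Delta_N=\frac N2\sum_{i,j,l}C_{ij}C_{il}\|u_j-u_l\|^2\ge\frac{r^2}2\sum_{i,j}C_{ij}(1-NC_{ij})\ge\frac{r^2}2\sum_j\beta_j(1-N\beta_j)_+ .
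\]
The last sum converges in probability to $\mu_0(g(1-g)_+)$, where $g=d\pi_{\tau_1}/d\mu_0$. This limit is positive because $g$ is continuous, positive and not constant.
\end{proof}

Re-weighting alone estimates $\pi_{\tau_1}(\|u\|^2)$ with error $O(N^{-1/2})$. The transported ensemble therefore underestimates this moment by an amount of order $(\log N)^{-2a}$. The logarithmic rate is thus visible on a smooth observable, and is not only a feature of the Wasserstein distance.

\section{Conclusions}\label{sec.conclusions}

The consistency of the ensemble transform is decided by whether the limiting optimal coupling is induced by a map. Since this holds for Gaussian priors, the adaptive SET method is consistent in function space. For bounded Lipschitz log-likelihoods, its Wasserstein error matches that of exact sampling up to a mesh-independent factor.

Several questions remain. The factor in Theorem \ref{thm.rate} is far from optimized and grows exponentially with the number of steps; we do not know whether it can be made uniform in that number. Rates for unbounded log-likelihoods are not covered. Theorem \ref{thm.necessary} also leaves open which pairs give a consistent transform when the input is an independent sample.

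\end{document}
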